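# Resource Savings from Online Participant Selection in Federated Learning: A Tight Computational Limit

Claude

*Autonomous unpublished manuscript*

***Abstract*—A federated learning server that can admit only $m$ of its $N$ devices wants a cohort whose aggregated update is close to that of the whole population. The best correlated sampling scheme can remove all of the error of uniform sampling. We determine how much of this improvement is attainable in polynomial time: the share is $\Theta(m/(N\log N))$. We design an online algorithm that attains this share with sub-linear dynamic regret, selects exactly $m$ devices without bias, and observes only their updates. We then prove that no polynomial-time algorithm attains more than a constant multiple of the share unless $\mathrm{NP}=\mathrm{RP}$, whenever $N/m$ is a power of two that is at most polylogarithmic in $N$. The hardness persists when all updates are known beforehand, the server may choose any convex aggregation weights, and the devices can be partitioned into cohorts with zero error. Hence no efficient rule can guarantee any fixed percentage of improvement over uniform sampling. As a by-product, Boolean quadratic programming is NP-hard to approximate within a factor $\Omega(\log N)$, which matches the known algorithms.**

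## I. Introduction

Federated learning trains a model by aggregating updates computed on many devices. Bandwidth and energy allow only some devices to take part in each epoch, so the server must decide which ones will represent the rest. Jin *et al.* [1] formulate this as an online problem: use few resources while preserving convergence on the data of *all* devices. They learn fractional decisions and round them in pairs, preserving the capacity and the expectations.

However, preserving expectations does not preserve a non-linear loss. The analysis in [1] represents the difference by one Jensen-gap constant. For a smooth and strongly convex loss, this gap is proportional to the variance of the aggregated update, and it is paid in every epoch. The variance depends on which devices are selected *together*. Devices with complementary data may reproduce the full update exactly, while a uniform cohort of the same size is noisy. How much of this advantage can an efficient server obtain?

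Existing results leave the question open. Adaptive client sampling [2, 3] optimizes individual selection probabilities. Clustering and balancing methods [4–6] use correlations, but their guarantees are not relative to the best joint distribution. Hardness results for discrepancy [7, 8] show that *some* constant fraction of the error is unavoidable, which is compatible with removing most of it.

In this paper, we first formulate selection as competition with the best joint distribution over cohorts. We design an online learning component and a randomized rounding component that together secure a share $\Omega(m/(N\log N))$ of its improvement over uniform sampling (Theorem 1).

Afterwards, we prove our main result: this share is optimal (Theorem 2 and Corollary 1). It is NP-hard to tell whether the devices split into perfect cohorts, or whether every cohort retains a fraction $1-O(m/(N\log N))$ of the error of uniform sampling. The proof constructs polynomially many linear tests that force every signed fractional solution of a Label Cover instance with small value to have small Euclidean norm. The case $m=N/2$ also settles the approximability of Boolean quadratic programming up to a constant (Corollary 2). The best earlier hardness factor that we know is $(\log N)^{1-o(1)}$, under quasi-polynomial reductions [9].

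Section II gives the model, and Section III the algorithm. Section IV states the guarantees and the hardness. Section V discusses implications, Section VI reviews related work, and Section VII concludes. All proofs are in the Appendix.

## II. System Model and Problem Formulation

### A. System Model

TABLE I: Main Notation

| Symbol | Description |
|---|---|
| $N,\ m,\ q=N/m$ | Number of devices, capacity, and their ratio |
| $g_{t,i},\ \bar g_t$ | Update of device $i$ in epoch $t$, and the mean update |
| $K_t$ | Matrix with entries $\langle g_{t,i},g_{t,j}\rangle$ |
| $Y,\ Y^0$ | Matrix of a design, and of the uniform design |
| $f_t(Y)$ | Expected error of a design in epoch $t$ |
| $\alpha$ | Share of the comparator's improvement that is attained |

**Devices and Server:** We assume $2\le m\le N/2$. In epoch $t\in[T]$, device $i$ has an update $g_{t,i}$ of Euclidean norm at most 1. The updates may depend on earlier epochs, but not on the server's current random choices. The server selects a cohort $S_t$ of $m$ devices and then sees only their updates.

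**Error and Convergence:** The error of a cohort $S$ is
$$\mathrm{err}_t(S)=\Big\|\frac1m\sum_{i\in S}g_{t,i}-\bar g_t\Big\|^2 .$$
Suppose the cohort average is unbiased, and the global loss is $L$-smooth and $L'$-strongly convex. Applying the cohort average instead of $\bar g_t$ then raises the expected loss by between $L'/2$ and $L/2$ times the expected error.

The hardness result also allows aggregation weights $\lambda\ge0$ with $\sum_i\lambda_i=1$. Their error is $\|\sum_i\lambda_ig_i-\bar g\|^2$. For the local losses $\|w-g_i\|^2$, this is exactly the excess global loss of the model trained to optimality on the weighted cohort.

### B. Problem Formulation

A *design* is a distribution over $m$-subsets that includes each device with probability $1/q$. Its matrix is $Y=\mathbb E[\mathbf 1_S\mathbf 1_S^\top]$, and its expected error is
$$f_t(Y)=\frac{\langle K_t,Y\rangle}{m^2}-\|\bar g_t\|^2. \tag{1}$$
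The uniform design $Y^0$ has off-diagonal entries $p_2=\frac{m(m-1)}{N(N-1)}$. The rounding of [1] produces this design when all fractional decisions are equal and the devices are ordered randomly.

We seek to minimize $\mathbb E\sum_t\mathrm{err}_t(S_t)$ in competition with arbitrary designs. The matrix of every design belongs to the convex set
$$\mathcal Y=\{Y\succeq0:\ Y_{ij}\ge0,\ Y_{ii}=1/q,\ Y\mathbf 1=(m/q)\mathbf 1\},$$
and we extend $f_t$ to $\mathcal Y$ by (1).

## III. Online Algorithm Design

The learning component maintains a matrix $Y_t\in\mathcal Y$. The rounding component samples a design whose matrix is exactly $(1-\alpha_0)Y^0+\alpha_0Y_t$, where
$$\alpha_0=\frac{m-1}{64(N-3)\ln N}\ \ge\ \frac1{128\,q\ln N}.$$
We describe both in exact arithmetic. Their numerical steps are semidefinite programs, Gaussian sampling, and bivariate Gaussian integrals, all of which can be approximated in polynomial time.

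### A. Online Learning Algorithm

Algorithm 1 is online gradient descent [10], with the inner products estimated from the participants.

**Algorithm 1** (step size $\eta$). Set $Y_1=Y^0$. For $t=1,\dots,T$:

1. Obtain $S_t$ from Algorithm 2 on $Y_t$, and train with this cohort.
2. Let $\Pi_t=(1-\alpha_0)Y^0+\alpha_0Y_t$.
3. Set $\hat K_{t,ij}=\langle g_{t,i},g_{t,j}\rangle/\Pi_{t,ij}$ for distinct $i,j\in S_t$. Set all other entries to zero.
4. Let $Y_{t+1}$ be the Frobenius projection of $Y_t-\eta\hat K_t$ onto $\mathcal Y$.

### B. Randomized Rounding Algorithm

We draw bounded, correlated scores by clipping a Gaussian vector, as in [11, 12]. We then let devices compete in pairs, which keeps the cohort size exact.

Put $\Lambda=\sqrt{8\ln N}$. Let $\zeta$ be a centered Gaussian vector with covariance $qY$, and let $\tilde\zeta_i$ be $\zeta_i$ clipped to $[-\Lambda,\Lambda]$. Define $\Delta_{ij}=qY_{ij}-\mathbb E\tilde\zeta_i\tilde\zeta_j$. We write $\mathbf e_i$ for the standard basis vectors.

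**Algorithm 2** (input $Y\in\mathcal Y$).

1. Draw a score vector $h$ as follows.
   - With probability $1/2$, take $h=\tilde\zeta/\Lambda$.
   - For each $i<j$, with probability $|\Delta_{ij}|/(2\Lambda^2)$, take $h=\pm(\mathbf e_i+\operatorname{sgn}(\Delta_{ij})\mathbf e_j)$ with a uniform sign.
   - With the remaining probability, take $h=0$.
2. Independently draw $m$ disjoint pairs of devices uniformly at random.
3. Independently in each pair $\{i,j\}$, select $i$ with probability $\frac12+\frac{h_i-h_j}4$. Otherwise select $j$.

## IV. Performance Analysis

### A. Performance Metrics

Fix comparator designs $Y_1^*,\dots,Y_T^*$. Their path length is $P_T=\frac1m\sum_{t<T}\|Y^*_{t+1}-Y^*_t\|_F$. The *dynamic regret at share $\alpha$* is
$$\mathrm{Reg}^\alpha_T=\mathbb E\sum_{t=1}^T\big[\mathrm{err}_t(S_t)-(1-\alpha)f_t(Y^0)-\alpha f_t(Y_t^*)\big].$$
If it is sub-linear, the algorithm asymptotically obtains a fraction $\alpha$ of the comparators' improvement over uniform sampling.

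### B. Regret and Hardness Analysis

**Roadmap:** Lemma 1 analyzes the rounding and leads to the regret bound in Theorem 1. Lemmas 2 and 3 turn Label Cover into a problem about a subspace. Theorem 2 converts that subspace into devices, and Corollary 1 concludes that the share $\alpha_0$ is optimal up to a constant.

**Lemma 1.** *For every $Y\in\mathcal Y$, Algorithm 2 samples a design with matrix $(1-\alpha_0)Y^0+\alpha_0Y$.*

*Proof.* See Appendix A. □

**Theorem 1.** *Let $P\ge0$ and $\eta=q^{-2}\sqrt{(1+P)/T}$. Algorithm 1 samples a design in every epoch. For all comparators with $P_T\le P$,*
$$\mathrm{Reg}_T^{\alpha_0}\le4\alpha_0q^2\sqrt{(1+P)T}.$$

*Proof.* See Appendix B. □

**Label Cover:** An instance consists of a bipartite graph $(U,V,\mathcal E)$ without isolated vertices, an alphabet $\Sigma$, and a map $\pi_e:\Sigma\to\Sigma$ for each edge. A labeling satisfies $e=(u,v)$ if $\pi_e$ sends the label of $u$ to the label of $v$. The *value* is the largest fraction of edges that can be satisfied. The *size* $n$ bounds both $|\mathcal E|$ and $|\Sigma|$. We use one external hardness result.

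**Fact** (Dinur and Steurer [13], building on [14]). *For every constant $c>0$, it is NP-hard to distinguish Label Cover instances of size $n$ and value 1 from those of value at most $(\log n)^{-c}$.*

Call a real array $x=(x_{u,a})_{u\in U,a\in\Sigma}$ *consistent with mass $\mu$* if $\sum_ax_{u,a}=\mu$ for every $u$, and
$$x_{v,b}:=\sum_{a:\pi_e(a)=b}x_{u,a}$$
is the same for all edges $e=(u,v)$ at $v$. Entries may be negative. The indicator array of a labeling that satisfies all edges is consistent with mass 1.

In Lemmas 2 and 3, we assume $n\ge4$. We let $r$ be the power of two in $[\log_2n,\,2\log_2n)$, and $q$ any power of two in $[2,n]$. All constants are absolute, including the exponents in $n^{O(1)}$. The symbol $\mathbb E_e$ averages over a uniform edge $e=(u,v)$.

**Lemma 2.** *In time $n^{O(1)}$ one can list linear forms $\theta$, called tests, with the following properties.*

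*(a) On the indicator array of a labeling that satisfies all edges, every test equals 0 or 1.*

*(b) Suppose the value is at most $(qr)^{-6}$. If $x$ is consistent with mass $\mu\in[-1,q-1]$ and $\theta(x)\ge-1$ for every test, then*
$$\mathbb E_e\|x_u\|^2\le C_1(\mu+2)/r .$$

*Proof.* See Appendix C. □

**Lemma 3.** *There is an integer constant $c_0$ such that, for $J=2^{c_0r}$, one can compute in time $n^{O(1)}$ a rational subspace $Z\subseteq\mathbb R^J$ with the following properties.*

*(a) If the value is 1, then $[J]$ has a partition into $q$ equal parts $I_1,\dots,I_q$ with $q\mathbf 1_{I_s}-\mathbf 1\in Z$ for every $s$.*

*(b) If the value is at most $(qr)^{-6}$, then every $\delta\in Z$ with all entries at least $-1$ satisfies $\|\delta\|^2\le C_2J/r$.*

*Proof.* See Appendix D. □

Call a ratio $q=q(N)$ *admissible* if it is computable in polynomial time, its values are powers of two, and $2\le q(N)\le(\ln N)^c$ for some constant $c$ and all large $N$. Every fixed power of two $q\ge2$ is admissible.

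**Theorem 2.** *There is an absolute constant $C$ such that the following holds for every admissible $q$. Given rational vectors $g_1,\dots,g_N$ with $\sum_ig_i=0$ and $\big|\|g_i\|^2-1\big|\le N^{-1/2}$, it is NP-hard to distinguish these cases.*

***Yes:*** *The devices can be partitioned into $q$ cohorts of size $m=N/q$, each with $\sum_{i\in S}g_i=0$.*

***No:*** *Every $\lambda\ge0$ with $\sum_i\lambda_i=1$ satisfies*
$$\Big\|\sum_i\lambda_ig_i\Big\|^2\ \ge\ \|\lambda\|^2-\frac1N-\frac{C}{N\ln N}. \tag{2}$$

*Proof.* See Appendix E. □

In the Yes case, choosing one of the $q$ cohorts uniformly is a design with zero error. In the No case, weights supported on $m$ devices have $\|\lambda\|^2\ge1/m$. Uniform sampling has error close to $1/m-1/N$, so only the last term of (2) remains to be gained.

**Corollary 1.** *There is an absolute constant $C'$ such that, for every admissible $q$ and $\alpha=C'/(q\ln N)$, neither of the following exists for $m=N/q$ and large $N$, unless $\mathrm{NP}=\mathrm{RP}$.*

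*(a) A randomized polynomial-time algorithm that reads all updates and, whenever a zero-error design exists, returns convex weights on at most $m$ devices with expected error at most $(1-\alpha)f(Y^0)$.*

*(b) An online algorithm running in time $\mathrm{poly}(N,T)$ with $\mathrm{Reg}_T^\alpha\le\mathrm{poly}(N)\,T^{1-b}$ against every fixed design, for a constant $b>0$.*

*Proof.* See Appendix F. □

## V. Implications

**Resource Savings:** Uniform sampling of $m'$ devices has error proportional to $1/m'-1/N$. Thus, when a zero-error design exists, the best improvement that an efficient rule can guarantee is worth $\Theta(m^2/(N\log N))$ additional random participants. This is a vanishing fraction of the cohort.

**Non-Uniform Sampling:** Inequality (2) also covers importance sampling on at most $m$ devices with unbiased non-negative weights, which need not sum to 1. By homogeneity, the lower bound is multiplied by $\mathbb E(\sum_i\lambda_i)^2\ge1$.

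**The Source of the Limit:** Selecting before seeing the updates is not what causes the loss. With unlimited computation, replace $\mathcal Y$ by the polytope of actual designs and sample $(1-\alpha)Y^0+\alpha Y_t$ directly. Appendix B then gives regret $O_{q,\alpha}(\sqrt T)$ against any fixed design, at every share $\alpha<1$.

**Quadratic Programming:** MaxQP asks to maximize $\sum_{i\ne j}A_{ij}z_iz_j$ over $z\in\{\pm1\}^N$. It has an $O(\log N)$-approximation [11, 12].

**Corollary 2.** *For some constant $c>0$, it is NP-hard to approximate MaxQP within a factor $c\ln N$.*

*Proof.* See Appendix G. □

**Scope:** The hardness concerns worst-case updates of dimension $\Theta(N)$ and non-negative aggregation weights. It does not exclude large gains on clustered or low-dimensional data. We do not determine the optimal share when $N/m$ is polynomial in $N$.

## VI. Related Work

We group earlier work into three categories.

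**Participant Selection:** Jin *et al.* [1] combined online learning with the dependent rounding of Gandhi *et al.* [15]. Chen *et al.* [2] optimized client inclusion probabilities, and Zhao *et al.* [3] learned sampling probabilities from bandit feedback. Fraboni *et al.* [4] sampled from clusters. Balakrishnan *et al.* [5] selected diverse clients through a submodular surrogate.

These works optimize within a restricted family of designs, or optimize a surrogate. Our comparator ranges over all designs, and our hardness applies to every efficient selection rule.

**Balancing and Its Hardness:** Harshaw *et al.* [6] used the Gram–Schmidt walk to balance covariates in experiments. Charikar *et al.* [7] proved that zero discrepancy is NP-hard to distinguish from discrepancy $\Omega(\sqrt N)$. Zhang [8] proved constant-gap hardness for the covariance of randomly signed sums.

These results exclude near-perfect balance. Theorem 2 excludes every constant relative improvement in mean squared error over uniform sampling. Together with Theorem 1, it gives the exact order of the attainable improvement.

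**Quadratic Programming:** Nemirovski *et al.* [11] and Charikar and Wirth [12] gave logarithmic approximations. Alon *et al.* [16] proved a matching integrality gap. Under quasi-polynomial reductions, Arora *et al.* [17] proved hardness $(\log N)^\gamma$ for some $\gamma>0$, and Minzer and Zheng [9] reached $(\log N)^{1-o(1)}$.

We obtain the optimal order under polynomial reductions, with zero error in the Yes case and the additional factor $N/m$ for small cohorts. Several tools in the reduction are borrowed. Duplicating variables and penalizing distance from a subspace follow [17]. Our star tests adapt the partition systems used for Set Cover [18] to signed arrays. Hashing into buckets with random signs comes from sketching [19], and we analyze it by the fourth moment method [20].

## VII. Conclusion

Correlated participant selection can in principle reproduce full participation with a small cohort. An online algorithm that sees only its participants obtains a share $\Omega(m/(N\log N))$ of the available improvement. For every admissible sampling ratio, obtaining more than a constant multiple of that share is NP-hard, even with complete information. Larger guaranteed savings therefore require assumptions on the data beyond the existence of good cohorts.

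## Appendix

### A. Proof of Lemma 1

Each $\zeta_i$ is standard normal. With $\varphi$ its density,
$$\mathbb E(\zeta_i-\tilde\zeta_i)^2=2\int_0^\infty z^2\varphi(\Lambda+z)\,dz\le e^{-\Lambda^2/2}=N^{-4}.$$
Cauchy–Schwarz gives $|\Delta_{ij}|\le2N^{-2}$. Hence $\sum_{i<j}|\Delta_{ij}|\le1$, and Step 1 defines a probability distribution. By construction, $h\in[-1,1]^N$, $\mathbb Eh=0$, and
$$\mathbb Eh_ih_j=\frac{qY_{ij}}{2\Lambda^2}\qquad(i\ne j).$$
The algorithm selects exactly $m$ devices, each with probability $\frac{2m}N\cdot\frac12=1/q$.

Fix $i\ne k$. These devices can both be selected only if they lie in two different drawn pairs, which has probability $4p_2$. Given this event, their partners $j,l$ are uniform distinct elements of $[N]\setminus\{i,k\}$. Put $D=Y-Y^0$. All off-diagonal entries of $Y^0$ are equal, so
$$\Pr(i,k\in S)=p_2+\frac{p_2}4\,\mathbb E(h_i-h_j)(h_k-h_l)
=p_2+\frac{qp_2}{8\Lambda^2}\,\mathbb E[D_{ik}-D_{il}-D_{jk}+D_{jl}].$$
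The symmetric matrix $D$ has zero diagonal and zero row sums. Therefore
$$\mathbb ED_{il}=\mathbb ED_{jk}=-\frac{D_{ik}}{N-2},\qquad \mathbb ED_{jl}=\frac{2D_{ik}}{(N-2)(N-3)}.$$
The bracket thus has expectation $\frac{N-1}{N-3}D_{ik}$. Since $qp_2=\frac{m-1}{N-1}$, we get $\Pr(i,k\in S)=p_2+\alpha_0D_{ik}$. □

### B. Proof of Theorem 1

By Lemma 1 and (1),
$$\mathrm{Reg}_T^{\alpha_0}=\frac{\alpha_0}{m^2}\,\mathbb E\sum_t\langle K_t,Y_t-Y_t^*\rangle .$$
The difference $Y_t-Y_t^*$ has zero diagonal, and $\hat K_t$ is conditionally unbiased off the diagonal. We may therefore replace $K_t$ by $\hat K_t$. Since $\Pi_{t,ij}\ge p_2/2\ge1/(4q^2)$, we have $\mathbb E\|\hat K_t\|_F^2\le4q^2N^2=4q^4m^2$.

Projection is non-expansive, so
$$\langle\hat K_t,Y_t-Y_t^*\rangle\le\frac{\|Y_t-Y_t^*\|_F^2-\|Y_{t+1}-Y_t^*\|_F^2}{2\eta}+\frac\eta2\|\hat K_t\|_F^2 .$$
Every $Y\in\mathcal Y$ has $\|Y\|_F\le\operatorname{tr}Y=m$. Replacing $Y_t^*$ by $Y_{t+1}^*$ therefore changes a squared distance by at most $4m\|Y^*_{t+1}-Y_t^*\|_F$. The numerators sum to at most $4m^2(1+P)$, which gives
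$$\mathrm{Reg}_T^{\alpha_0}\le\alpha_0\Big(\frac{2(1+P)}\eta+2\eta q^4T\Big)=4\alpha_0q^2\sqrt{(1+P)T}.\qquad\square$$

### C. Proof of Lemma 2

**Hash families.** Let $B$ be a power of two. Polynomials of degree at most 1 over a binary field give a pairwise independent family of maps from a finite set into $[B]$. Polynomials of degree at most 3 give a 4-wise independent family. The size of each family is a power of two, polynomial in $B$ and the size of the domain.

Below, $\phi:\Sigma\to[B]$ ranges over a pairwise independent family, and $\sigma:\Sigma\to\{\pm1\}$ over a 4-wise independent family. In expectations they are drawn independently. For $R=\sum_a\sigma(a)z_a$ we have $\mathbb ER^4\le3\|z\|^4$. Hölder's inequality gives
$$\mathbb E|R|\ge\frac{(\mathbb ER^2)^{3/2}}{(\mathbb ER^4)^{1/2}}\ge\frac{\|z\|}{\sqrt3}. \tag{3}$$

**Vertex tests.** For every $u$, every power of two $B\in[r,4qr]$, all $\phi,\sigma$, and every $\epsilon\in\{\pm1\}^r$, include
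$$\theta(x)=\sum_{j=1}^r\ \sum_{a:\ \phi(a)=j,\ \sigma(a)=\epsilon_j}x_{u,a}.$$

**Star tests.** Put $d_1=q^2r$, and $d_k=(r/k)^2$ for $k=2,4,\dots,r$. Fix $v\in V$ and $k\in\{1,2,4,\dots,r\}$, and write $d=d_k$.

We first construct a family of $d$-tuples of edges at $v$. Take pairwise independent maps from $[d]$ into a set whose size is the power of two in $[\deg v,\,2\deg v)$. Compose them with a map onto the edges at $v$ under which each edge has one or two preimages. In a random tuple $(e_1,\dots,e_d)$ from this family, the entries are pairwise independent. Each entry equals any given edge with probability between $1/(2\deg v)$ and $2/\deg v$. Write $e_i=(u_i,v)$.

For every such tuple, every power of two $B\in[k,4qr]$, all $\phi,\sigma$, all $i_1,\dots,i_k\in[d]$, and every $\epsilon\in\{\pm1\}^k$, include
$$\theta(x)=\sum_{j=1}^k\ \sum_{a:\ \phi(\pi_{e_{i_j}}(a))=j,\ \sigma(a)=\epsilon_j}x_{u_{i_j},a}.$$

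There are $(2d_k)^k$ choices of indices and signs. This number is $2q^2r$ for $k=1$. For $k\ge2$ it is at most $8^r$, because $r/k\le2^{r/k}$. Since $2^r\le n^2$, there are $n^{O(1)}$ tests in all.

**Part (a).** In a vertex test, only the label of $u$ can contribute. In a star test, every neighbor's label projects to the label $b$ of $v$, so only the term $j=\phi(b)$ can contribute. In both cases the value is 0 or 1.

**Part (b).** Put $\nu=\mu+2\in[1,q+1]$ and $\gamma=(qr)^{-6}$.

*Step 1: each vertex has a small tail and a short list of large entries.* Fix $u$, and choose the power of two $B\in[r\nu,2r\nu)$. Define
$$X_j=\sum_{\phi(a)=j}x_{u,a},\qquad R_j=\sum_{\phi(a)=j}\sigma(a)x_{u,a}.$$
A vertex test equals $\frac12\sum_{j\le r}(X_j+\epsilon_jR_j)$. Minimizing over $\epsilon$ gives $\sum_{j\le r}|R_j|\le2+\sum_{j\le r}X_j$. Hence
$$\sum_{j\le r}\mathbb E|R_j|\le2+r\mu/B\le3. \tag{4}$$

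Let $c_a=\min\{r|x_{u,a}|,1\}$ and $\Gamma=\frac1B\sum_ar|x_{u,a}|c_a$. By Cauchy–Schwarz, omitting zero terms,
$$\Big(\sum_{\phi(a)=j}x_{u,a}^2\Big)^{1/2}\ge\sum_{\phi(a)=j}|x_{u,a}|c_a\Big(\sum_{\phi(a')=j}c_{a'}^2\Big)^{-1/2}.$$
Given $\phi(a)=j$, the innermost sum has expectation at most $1+\Gamma$. This uses pairwise independence and $c_{a'}^2\le r|x_{u,a'}|c_{a'}$. Jensen's inequality and (3) now give
$$\mathbb E|R_j|\ge\frac{\Gamma}{r\sqrt{3(1+\Gamma)}}.$$
By (4), $\Gamma^2\le27(1+\Gamma)$, so $\Gamma\le28$. In other words,
$$\sum_a\min\{r^2x_{u,a}^2,\ r|x_{u,a}|\}\le56r\nu .$$
Define the list $L_u=\{a:|x_{u,a}|>1/r\}$, and put $\ell=56r\nu$. Then $\sum_{a\in L_u}|x_{u,a}|\le56\nu$, and
$$\sum_{a\notin L_u}x_{u,a}^2\le\frac{56\nu}r,\qquad|L_u|\le\ell,\qquad\|x_u\|\le64\nu. \tag{5}$$

*Step 2: projected lists rarely meet.* Choose $v$ with probability proportional to its degree. Then choose independent uniform edges $e=(u,v)$ and $e'=(u',v)$. Put
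$$\chi=\mathbb E\,|\pi_e(L_u)\cap\pi_{e'}(L_{u'})|.$$
Consider the following random labeling. Each $u$ takes a uniform element of $L_u$. Independently, each $v$ takes a uniform element of $\pi_{e'}(L_{u'})$ for a uniform incident edge $e'$. When a list is empty, use any label. This labeling satisfies an expected fraction at least $\chi/\ell^2$ of the edges. Thus
$$\chi\le\ell^2\gamma=O(q^2r^2\gamma). \tag{6}$$

*Step 3: few fibers have large norm.* For $e=(u,v)$ define
$$\rho_{e,b}=\Big(\sum_{a:\pi_e(a)=b}x_{u,a}^2\Big)^{1/2},\qquad A_e(z)=\{b\in\pi_e(L_u):\rho_{e,b}\ge z\},$$
and let $\kappa(z)=\mathbb E_e|A_e(z)|$. We claim that, for $k=1,2,4,\dots,r$,
$$\kappa(11/k)\le\frac{4k\nu}{d_k}+4d_k\chi. \tag{7}$$

Fix $v$ and a tuple $(e_1,\dots,e_d)$ with $d=d_k$. Choose the power of two $B\in[k\nu,2k\nu)$, and put
$$R_{j,i}=\sum_{a:\ \phi(\pi_{e_i}(a))=j}\sigma(a)x_{u_i,a}.$$
By consistency, the same sum without signs equals $\sum_{\phi(b)=j}x_{v,b}$. It does not depend on $i$, and its expectation is $\mu/B$. Minimizing the star test over indices and signs, as in (4), yields
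$$\sum_{j\le k}\mathbb E\max_{i\le d}|R_{j,i}|\le3. \tag{8}$$

Let $A=\bigcup_iA_{e_i}(11/k)$, and suppose $|A|\ge B$. The number of elements of $A$ in bucket $j$ has mean $\beta=|A|/B\ge1$ and second moment at most $\beta+\beta^2$. It is therefore positive with probability at least $1/2$. For each $\phi$ with this property, (3) gives $\mathbb E_\sigma\max_i|R_{j,i}|\ge11/(k\sqrt3)$. The left side of (8) is then at least $11/(2\sqrt3)>3$, a contradiction. Hence $|A|<B<2k\nu$.

The size of a union is at least the sum of the sizes minus the sum of the pairwise intersections. Apply this to $A$, and average over the tuple and over $v$ chosen as in Step 2:
$$2k\nu\ge\frac d2\,\kappa(11/k)-\binom d2\cdot4\chi .$$
This proves (7).

*Step 4: summing over scales.* We have $\sum_{a\in L_u}x_{u,a}^2\le\sum_{b\in\pi_e(L_u)}\rho_{e,b}^2$. Split the last sum into three ranges and average over $e$.

- Terms with $\rho_{e,b}<11/r$ contribute at most $121\ell/r^2=O(\nu/r)$.
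- Terms with $11/k\le\rho_{e,b}<22/k$, for $k=2,4,\dots,r$, contribute by (7) at most
$$\sum_k\frac{484}{k^2}\Big(\frac{4k^3\nu}{r^2}+\frac{4r^2\chi}{k^2}\Big)=O(\nu/r+r^2\chi).$$
- Terms with $\rho_{e,b}\ge11$ contribute by (5) and (7) at most
$$(64\nu)^2\Big(\frac{4\nu}{q^2r}+4q^2r\chi\Big)=O(\nu/r+q^4r\chi).$$

By (6), both $r^2\chi$ and $q^4r\chi$ are $O(1/r)$. Adding the tail bound in (5) gives $\mathbb E_e\|x_u\|^2=O(\nu/r)$. □

### D. Proof of Lemma 3

**Construction.** Consider the linear space of tuples $y=(y^1,\dots,y^q)$ of consistent arrays with $\sum_sy^s=0$. Let $\mu_s$ be the mass of $y^s$, so that $\sum_s\mu_s=0$. Define two kinds of linear forms on this space.

- For an edge $e=(u,v)$ and a map $\psi:\Sigma\to[q]$ from a pairwise independent family $\Psi$, the *main form* is $\sum_ay^{\psi(a)}_{u,a}$. The $|\Psi|$ forms of one edge make a block.
- For a test $\theta$ and $s,s'\in[q]$, the *guard form* is $\theta(y^s)+\mu_{s'}-\theta(y^{s'})$. The $q^2$ forms of one test make a block.

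The number $|\Psi|$ is a power of two divisible by $q^2$. List all guard blocks, repeating some until the number of guard forms is a multiple of $|\Psi|$. Then append main blocks, cycling through the edges, until the list has $J=2^{c_0r}$ forms.

All counts before this last step are $n^{O(1)}$, and $J\ge n^{c_0}$. For a large enough constant $c_0$, the guard forms therefore occupy at most a fraction $1/(q^4r)$ of the list, and every edge appears. The blocks of any one edge then occupy at most a fraction $2/|\mathcal E|$. Let $Z$ be the image of the space of tuples under these $J$ forms. Gaussian elimination computes a rational basis of $Z$.

**Part (a).** Let $x^*$ be the indicator array of a labeling that satisfies all edges, and let $a_u$ be the label of $u$. For $c\in[q]$, take $y^s=(q\mathbf 1[s=c]-1)x^*$.

A main form has value $q\mathbf 1[\psi(a_u)=c]-1$. A guard form has value $q\mathbf 1[s=c]-1$ if $\theta(x^*)=1$, and $q\mathbf 1[s'=c]-1$ if $\theta(x^*)=0$. Thus every form equals $q-1$ for exactly one $c$, and $-1$ for the others. Assign the form to that part $I_c$. Each block is divided equally among the $q$ parts.

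**Part (b).** Let $\delta$ be the image of $y$, and suppose all its entries are at least $-1$. The guard forms with $s=s'$ give $\mu_s\ge-1$ for all $s$, and hence $\mu_s\le q-1$. Averaging a guard form over $s'$ gives $\theta(y^s)\ge-1$. Lemma 2(b) therefore applies to each $y^s$.

In the mean square of a main block, cross terms vanish by pairwise independence and $\sum_sy^s=0$. Averaged over a uniform edge, this mean square is
$$\frac1q\sum_s\mathbb E_e\|y_u^s\|^2\le\frac{C_1}{qr}\sum_s(\mu_s+2)=\frac{2C_1}r .$$
The entries of a guard block sum to zero and are at least $-1$, so their squares are at most $q^4$. Consequently $\|\delta\|^2/J\le(4C_1+1)/r$. □

### E. Proof of Theorem 2

Suppose $q(N)\le(\ln N)^c$. Start from the Fact with exponent $6c+7$. Put $N=J^8$, which depends only on $n$, and let $q=q(N)$. Since $\ln N=8c_0r\ln2$, for large $n$ we have $q\le n$ and $(\log n)^{-(6c+7)}\le(qr)^{-6}$. Lemma 3 therefore applies. Let $Q$ be the orthogonal projector onto $Z^\perp$. It is rational and computable in polynomial time.

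Create $M=J^7$ devices of each type $j\in[J]$, and let $G_j$ be the set of devices of type $j$. For $i\in G_j$, set
$$g_i=\Big(\mathbf e_i-\frac1M\mathbf 1_{G_j},\ \ J^{-3}Q(J\mathbf e_j-\mathbf 1)\Big)\in\mathbb Q^N\times\mathbb Q^J .$$
These vectors sum to zero. The first part has squared norm $1-1/M$, and the second has squared norm at most $J^{-4}=N^{-1/2}$. This verifies the norm condition.

For convex weights $\lambda$, define $\delta_j=J\sum_{i\in G_j}\lambda_i-1$. Then $\delta_j\ge-1$, $\sum_j\delta_j=0$, and $\|\delta\|^2\le J^2$. Expanding the two parts gives
$$\Big\|\sum_i\lambda_ig_i\Big\|^2=\|\lambda\|^2-\frac1N-\frac1N\Big[\frac{\|\delta\|^2}J-J^2\|Q\delta\|^2\Big]. \tag{9}$$

*Yes case.* For each $s$, take all devices whose type lies in $I_s$, with equal weights. This cohort has size $N/q$. The first parts of its vectors sum to zero within each type. The second parts sum to zero because $\delta=q\mathbf 1_{I_s}-\mathbf 1\in Z$.

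*No case.* If $\|Q\delta\|\ge1$, the bracket in (9) is non-positive. Otherwise $\delta'=\delta-Q\delta$ lies in $Z$ and has all entries at least $-2$. Lemma 3(b), applied to $\delta'/2$, gives $\|\delta'\|^2\le4C_2J/r$. Since $\|\delta\|^2=\|\delta'\|^2+\|Q\delta\|^2$, the bracket is at most $4C_2/r$. This proves (2) with $C=32c_0C_2\ln2$, which does not depend on $q$ or $c$. □

### F. Proof of Corollary 1

Take an instance from Theorem 2 with $N$ large. Put
$$\varepsilon=\frac1{q\ln N},\qquad v_0=\frac{q-1}N,\qquad\tau=(1-2C\varepsilon)v_0>0,\qquad C'=2C+3.$$
The variance formula for sampling without replacement gives
$$f(Y^0)=\frac{\sum_i\|g_i\|^2}{N-1}\,v_0\le(1+2N^{-1/2})v_0\le(1+\varepsilon)v_0.$$
In the No case, (2) shows that all convex weights on at most $m$ devices have error at least $\tau$.

In the Yes case, an algorithm as in (a) has expected error at most
$$(1-C'\varepsilon)(1+\varepsilon)v_0\le\tau-2\varepsilon v_0.$$
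Given an algorithm as in (b), run it with the updates $g_i/2$ in every epoch, and output the cohort of a uniformly random epoch. Compare with the zero-error design. For a large enough $T=\mathrm{poly}(N)$, the average regret is at most $\varepsilon v_0/4$. The expected error on the vectors $g_i$ is then at most $\tau-\varepsilon v_0$.

In both cases the expected error is at most $(1-\varepsilon)\tau$. By Markov's inequality, the error is at most $(1-\varepsilon/2)\tau$ with probability at least $\varepsilon/2$. Repeat $O(1/\varepsilon)$ times, and accept if some output has error below a rational threshold between $(1-\varepsilon/2)\tau$ and $\tau$. This procedure never accepts a No instance, and it accepts a Yes instance with probability at least $1/2$. Hence $\mathrm{NP}=\mathrm{RP}$. □

### G. Proof of Corollary 2

Apply Theorem 2 with $q=2$. Let $H_{ij}=\langle g_i,g_j\rangle+1/N$, and take $A_{ij}=-H_{ij}$ for $i\ne j$. The MaxQP objective is $\operatorname{tr}H-z^\top Hz$, and $|\operatorname{tr}H-N|\le\sqrt N+1$.

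In the Yes case, the sign vector of the two cohorts has $z^\top Hz=0$. The optimum is therefore at least $N-\sqrt N-1$.

In the No case, suppose $z$ has $s$ positive entries. Using $\sum_ig_i=0$ and (2),
$$z^\top Hz=4\Big\|\sum_{i:z_i=1}g_i\Big\|^2+\frac{(2s-N)^2}N
\ge4s-\frac{4s^2}N-\frac{4Cs^2}{N\ln N}+\frac{(2s-N)^2}N\ge N-\frac{4CN}{\ln N}.$$
The optimum is thus $O(N/\ln N)$, and the two cases differ by a factor $\Omega(\ln N)$. □
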